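# Heterogeneous Memories: Learning and Certifying Decisions After Source Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's memory holds many entities, which need not change at the same rate or be reported with the same accuracy. Singh (2026) studied entities that all follow one hidden Markov model with persistence of order $\ell$. There, learning a policy and certifying a revision cost $\Theta(\ell^{-2})$ observations, while calibrating the source costs $\Theta(\ell^{-4})$. We show that this order reverses when each entity has its own parameters in the same range. Over all adaptive audit schedules, learning and certification need $\Theta(\ell^{-4})$ reports if persistence varies, and $\Theta(\ell^{-6})$ reports if source informativeness also varies. Calibration remains quartic. The sextic bound already holds for mixtures of Singh's own family. With a common source and records of fixed length, the decision exponent takes every positive even value and jumps at explicit Chebyshev thresholds. Finally, a certificate that allows both parameters to vary costs as much as calibration even when neither does.

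## 1 Introduction

A memory policy can be audited by comparing its decisions with later reports. The value of such a report depends on the entity. A stable attribute described by a careful source gives a stronger audit than a volatile attribute described by a careless one. Agreement with later reports therefore weights the entities unequally, and the weights are hidden.

Singh (2026) compares three tasks on hidden Markov records: learning a decision, certifying its improvement over an incumbent, and calibrating the source. The first two are quadratically cheaper than the third. All records in that comparison share one parameter value. In a separate analysis of revision batches, the same paper shows by example that pooling two unknown signal scales can reverse the sign of a gain.

These two observations raise a question. Do decisions still precede calibration when the parameters differ between entities? Further reports reveal something about each entity's scale, so the pooling error can be repaired. We determine the cost of that repair.

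The paper makes three contributions.

1. We find the optimal report budget for all three tasks, in both persistence and tolerance, over all adaptive schedules (Theorem 1). Decisions have exponent 2, 4 or 6 according to which parameters vary. Calibration always has exponent 4.
2. For a common source and records of equal length, we find the optimal dependence on that length and the exact tolerances at which the decision exponent changes (Theorem 3).
3. We find the cost of remaining valid under heterogeneity when the true population is homogeneous (Theorem 4).

Sections 2–5 give the model and the results. The appendices contain the proofs.

## 2 Heterogeneous Memories and the Audit Contract

Fix $\kappa>1$, $0<a_-<a_+\le1$ and $0<\ell\le1/8$. The *reference constants* are those of Singh (2026): $\kappa=9/4$, $a_-=1/4$ and $a_+=4/5$.

An entity has an observed history $H$ in a finite set $\mathcal H$ and a hidden current state $Z\in\{-1,1\}$. It also has a hidden *type*
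$$(A,U)\in[a_-,a_+]\times[1/\kappa,1].$$
Its source informativeness is $A$ and its persistence is $\lambda=\ell U$. Future states and reports satisfy
$$Z_0=Z,\qquad Z_t=Z_{t-1}\xi_t,\qquad Y_t=Z_t\nu_t\qquad(t\ge1).\tag{1}$$
Given $(H,Z,A,U)$, the signs $\xi_t$ and $\nu_t$ are all independent, with means $\lambda$ and $A$ respectively.

A *population* is a law of $(H,Z,A,U)$, and entities are independent draws from it. We consider three nested classes.

- In $\mathcal P_1$, both $A$ and $U$ are unknown constants.
- In $\mathcal P_2$, $A$ is an unknown constant and $U$ may vary.
- In $\mathcal P_3$, both may vary.

### 2.1 Three Tasks

A policy is a map $\mathcal H\to\{-1,1\}$. Fix a failure probability $\alpha\in(0,1/2)$. Each guarantee below must hold for every population in the stated class.

*Learning* returns a policy whose error in predicting $Z$ exceeds the Bayes error by at most $\epsilon$, with probability at least $1-\alpha$.

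*Certification* concerns a fixed candidate $g$ and incumbent $b\ne g$. Put $D=(g(H)-b(H))/2$. The clean gain is
$$\Delta=\mathbb P(g(H)=Z)-\mathbb P(b(H)=Z)=\mathbb E[DZ].$$
A certificate accepts with probability at most $\alpha$ if $\Delta\le0$, and at least $1-\alpha$ if $\Delta\ge\delta$.

*Calibration* estimates $\mathbb EA$ within $\tau$, with probability at least $1-\alpha$.

### 2.2 Audit Schedules

The auditor may draw new entities and read their histories without charge. It may request reports from any entity at increasing times, skipping times if it wishes. Every choice may be randomized and may depend on everything seen so far. The *budget* is a deterministic bound on the total number of reports.

Implicit constants may depend on $\kappa$, $a_\pm$ and $\alpha$. For learning they may also depend on $|\mathcal H|$. They never depend on $\ell$.

## 3 Source Calibration before Learning and Certification

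**Theorem 1 (Quadratic, quartic and sextic decisions).** *There is $c_0>0$ such that the following holds for $k\in\{1,2,3\}$ and all tolerances in $(0,c_0]$. On $\mathcal P_k$, the least budgets are*
$$B_{\rm learn}=\Theta(\ell^{-2k}\epsilon^{-2}),\qquad B_{\rm cert}=\Theta(\ell^{-2k}\delta^{-2}),\qquad B_{\rm cal}=\Theta(\ell^{-4}\tau^{-2}).$$
*The first two lower bounds hold even if the law of $(A,U)$ is given. Schedules drawn before any data are seen attain all the upper bounds. With the reference constants, the result holds for $\epsilon<1/33$, $\delta\le1/17$ and $\tau<1/16$.*

Appendices A and B prove the upper and lower bounds. The case $k=1$ has the exponents found by Singh (2026) and is included for comparison.

### 3.1 Reweighting Mechanism

The first report has conditional mean $A\lambda Z$, so a decision needs on the order of $\ell^{-2}$ entities. To recover the clean gain, the auditor must also remove the varying part of the weight $A\lambda$.

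Consecutive reports have correlation $A^2\lambda$. This is proportional to the weight when $A$ is common. When $A$ varies, we use the lag-two correlation $(A\lambda)^2$, which is much weaker. Table 1 lists the resulting costs. Calibration needs the long follow-up on only a bounded number of entities.

| Class | Signal used to reweight | Reports per entity | Decision budget | Calibration budget |
|---|---|---|---|---|
| $\mathcal P_1$ | none | $1$ | $\ell^{-2}$ | $\ell^{-4}$ |
| $\mathcal P_2$ | $A^2\lambda$ | $\ell^{-2}$ | $\ell^{-4}$ | $\ell^{-4}$ |
| $\mathcal P_3$ | $A^2\lambda^2$ | $\ell^{-4}$ | $\ell^{-6}$ | $\ell^{-4}$ |

*Table 1: Orders of the optimal budgets at fixed tolerance.*

One might hope to do better by sharing information between entities, or by following only those that look informative. The lower bound excludes both possibilities. It gives two populations with different correct answers for which every available report carries $O(\ell^{2k})$ Kullback–Leibler (KL) information, whatever has been observed before.

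### 3.2 Mixtures of the Shared-Observation Family

The reversal occurs in the family that Singh (2026, Theorem 1) uses for the original separation. For $x\in\{-1,1\}^3$, put
$$\chi(x)=x_1x_2x_3,\qquad \eta_s(x)=\tfrac14x_1+\tfrac38s\chi(x).$$
An entity with parameters $(s,c)\in\{-1,1\}\times[1,3/2]$ follows a stationary symmetric chain with $\lambda=\ell/c^2$. It emits snapshots $X_t$ with probabilities $[1+Z_tc\eta_s(x)]/8$. Its history is $H=(X_{-1},X_0)$ and its reports are $Y_t=X_{t,1}$, so $A=c/4$.

**Proposition 2 (Reversal in the original family).** *Let each entity draw $(s,c)$ from an unknown law. Certifying $g=\chi(X_0)$ against $b=X_{0,1}$ at $\delta=1/352$ requires $\Theta(\ell^{-6})$ reports. Calibration to any fixed tolerance takes $O(\ell^{-4})$ reports.*

Appendix B.5 gives the proof.

## 4 Records of Equal Length

Long follow-up may be unavailable. Suppose that the population lies in $\mathcal P_2$ and that we receive $n$ records $(H,Y_1,\ldots,Y_L)$. Calibration is unaffected by the variation in persistence, because
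$$A^2=\frac{\mathbb E[Y_1Y_2Y_3Y_4]}{\mathbb E[Y_1Y_3]}.$$
The unknown factor $\mathbb E\lambda^2$ cancels. Decisions have no such cancellation.

Let $T_k$ be the Chebyshev polynomial of the first kind, and define
$$t_k=T_k\!\left(\frac{\kappa+1}{\kappa-1}\right),\qquad \epsilon_k=\frac1{t_k},\qquad \delta_k=\frac2{1+t_k},\qquad N_k=\frac1{\ell^{2k}L^{k-1}}.$$

**Theorem 3 (Exact tolerance thresholds).** *Fix $k\ge1$ and the tolerances. Uniformly over $\ell$ and $2k+3\le L\le\ell^{-2}$, the least numbers of records on $\mathcal P_2$ are as follows.*

1. *Learning needs $\Theta(N_k)$ records if $\epsilon_k<\epsilon<\epsilon_{k-1}$.*
2. *Certification needs $\Theta(N_k)$ records if $\delta_k<\delta\le\delta_{k-1}$. For $k=1$ only, the upper bound assumes that $A$ is given.*
3. *Calibration needs $\Theta(N_2)$ records if $\tau\le c_0$.*

*The first two lower bounds hold even if $A$ and the law of $U$ are given.*

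Appendix C gives the proof. With the reference constants, $t_k=(5^k+5^{-k})/2$, and Table 2 lists the first thresholds. For instance, certifying a gain of ten percentage points has exponent 6, and certifying a gain of two points has exponent 8.

| Records at fixed $L$ | Learning tolerance | Certified gain |
|---|---|---|
| $\ell^{-2}$ | 0.385 to 1 | 0.556 to 1 ($A$ given) |
| $\ell^{-4}$ | 0.0799 to 0.385 | 0.148 to 0.556 |
| $\ell^{-6}$ | 0.0160 to 0.0799 | 0.0315 to 0.148 |
| $\ell^{-8}$ | 0.0032 to 0.0160 | 0.0064 to 0.0315 |

*Table 2: Rounded thresholds for persistence in $[4\ell/9,\ell]$.*

The ratio of decision cost to calibration cost has order $(L\ell^2)^{2-k}$. For $k\ge3$, decisions are therefore strictly harder than calibration whenever $L=o(\ell^{-2})$.

## 5 Certification without a Homogeneity Assumption

The preceding results require power on heterogeneous populations. An auditor might instead expect homogeneity and want protection only against false acceptance if that expectation is wrong.

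**Theorem 4 (Cost of validity alone).** *Fix $\delta\in(0,c_0]$ and $k\in\{2,3\}$. Require acceptance probability at most $\alpha$ on members of $\mathcal P_k$ with $\Delta\le0$, and at least $1-\alpha$ on members of $\mathcal P_1$ with $\Delta\ge\delta$. The least budget is $\Theta(\ell^{-2})$ for $k=2$ and $\Theta(\ell^{-4})$ for $k=3$.*

Protection against varying persistence thus costs only a constant factor. Protection against variation in both parameters costs as much as calibration. Appendix D gives the proof.

## 6 Related Work

### 6.1 Task-Specific Rates in Hidden Markov Models

The closest work is Singh (2026). The three tasks, the reference constants, the family of Section 3.2 and the pooling obstruction come from that paper. Abraham, Gassiat and Naulet (2023) proved the quartic dependence of parameter estimation on persistence for two-state models, using a bound on the relative entropy rate. Our calibration lower bound uses the same ambiguity, in which the lag-one correlation is held fixed. Gassiat, Kaddouri and Naulet (2023) bound the excess risk of plug-in clustering. These rate results concern a single hidden Markov model. To our knowledge, the decision rates above for populations of such models are new.

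### 6.2 Heterogeneous Panels and Moment Problems

Robinson (1978) recovers moments of a random autoregressive coefficient from autocovariances. Browning and Carro (2014) study identification in panels of heterogeneous binary Markov chains. Tian, Kong and Valiant (2017) estimate a population of coin biases from a few tosses of each coin. Davezies, D'Haultfœuille and Laage (2021) bound average effects in logit panels through moment problems and polynomial approximation. AlHamidi et al. (2026) use compatible moment classes to study waiting before an allocation.

In our setting, each further moment also costs a further power of a weak signal. This turns identification thresholds into changes of exponent.

### 6.3 Proof Techniques

The duality between polynomial approximation and moment matching is a standard tool (Cai and Low, 2011). Lemma 7 is classical, and Wu and Yang (2019) use the same extremal polynomial for support estimation. Lemma 5 is a randomly selected series term in the manner of Rhee and Glynn (2015) and Moka, Kroese and Juneja (2019). Lemma 8 uses the hypercontractive inequality of Bonami (1970).

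## 7 Limitations

The model has binary states, symmetric transitions and symmetric reports. The parameter ranges are known and bounded away from zero. Each entity contributes one audited decision and keeps its type over time. Repeated decisions about the same entity form a different experiment, which Theorem 1 does not cover.

The thresholds of Theorem 3 concern deterministic policies and unrestricted history laws. We do not settle learning at $\epsilon=\epsilon_k$. For certification at $\delta>\delta_1$ with unknown $A$, the theorem only places the cost between the orders $N_1$ and $N_2$. The implicit constants can be large, and we report no experiments.

## 8 Conclusion

The precedence of decisions over calibration depends on a common audit scale. When that scale varies, a decision requires reweighting many entities, whereas calibration requires following only a few. Varying persistence makes the two budgets equal in order. Varying informativeness as well makes decisions strictly more expensive under every schedule.

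## Appendix A: Upper Bounds in Theorem 1

Write $\mathbb E_*$ for expectation given $(H,Z,A,U)$, and put $\gamma=a_-^2/\kappa^2\in(0,1)$. By (1),
$$Y_1=Z\xi_1\nu_1,\qquad Y_tY_{t+d}=\xi_{t+1}\cdots\xi_{t+d}\,\nu_t\nu_{t+d}.$$
Call the second expression a *lag-$d$ product* with window $\{t,\ldots,t+d\}$. Its conditional mean is $\ell^dA^2U^d$. Products with disjoint windows are conditionally independent. They are also conditionally independent of $Y_1$ if their windows avoid time 1.

### A.1 Unbiased Reciprocal Weights

**Lemma 5.** *For $d\in\{1,2\}$ there is a statistic $G_d$, computed from $O(\ell^{-2d})$ reports in expectation, such that*
$$\mathbb E_*G_d=(A^2U^d)^{-1/d},\qquad \mathbb E_*G_d^2\le4/\gamma^2.$$
*Its schedule is independent of the data, and $G_d$ is conditionally independent of $Y_1$.*

*Proof.* Put $v=A^2U^d\in[\gamma,1]$ and $M_d=\lceil\ell^{-2d}/(\gamma(1-\gamma))\rceil$. Let each of $W_1,W_2,\ldots$ be $\ell^{-d}$ times an average of $M_d$ lag-$d$ products. Choose all windows disjoint and after time 1. The $W_j$ are conditionally independent, with mean $v$ and variance at most $\gamma(1-\gamma)$. Hence
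$$\mathbb E_*(1-W_j)^2\le(1-\gamma)^2+\gamma(1-\gamma)=1-\gamma.$$

The binomial series gives $v^{-1/d}=\sum_{j\ge0}r_j(1-v)^j$ with $0<r_j\le1$. Draw $J$ independently with probabilities $p_j=(\gamma/2)(1-\gamma/2)^j$, and set
$$G_d=\frac{r_J}{p_J}\prod_{j=1}^J(1-W_j).$$
Then $\mathbb E_*G_d^2\le\sum_j(1-\gamma)^j/p_j\le4/\gamma^2$. Summing over $J$ gives the stated mean. The statistic uses $2M_dJ$ reports, and $\mathbb EJ\le2/\gamma$. ∎

### A.2 The Three Procedures

Put $G_0=1$ and $F=\ell^{-1}Y_1G_{k-1}$. For $k=1,2,3$, the conditional mean of $F$ is $AUZ$, $Z/A$ and $Z$ respectively. On $\mathcal P_k$ it therefore equals $\rho Z$ for a population constant $\rho\ge\gamma$. Moreover $\mathbb EF^2=O(\ell^{-2})$, and $F$ costs $O(\ell^{-2(k-1)})$ reports in expectation.

For certification, accept if the average of $DF$ over $n$ entities exceeds $\gamma\delta/2$. Since $\mathbb E[DF]=\rho\Delta$, Chebyshev's inequality shows that $n=O(\ell^{-2}\delta^{-2})$ makes both error probabilities at most $\alpha/2$.

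For learning, put $z(h)=\mathbb E[Z\mathbf 1\{H=h\}]$. The excess error of a policy is the sum of $|z(h)|$ over histories at which its sign is wrong. For any function $\hat z$, it follows that
$$\text{excess error of }\operatorname{sign}\hat z\ \le\ \sum_h|\hat z(h)-z(h)|.\tag{2}$$
Let $\hat z(h)$ be the sample mean of $\rho^{-1}F\mathbf 1\{H=h\}$. Its sign can be computed without knowing $\rho$. By Cauchy–Schwarz, the right side of (2) has expectation at most $\gamma^{-1}\sqrt{|\mathcal H|\,\mathbb EF^2/n}$. Markov's inequality shows that $n=O(\ell^{-2}\epsilon^{-2})$ gives failure probability at most $\alpha/2$.

For calibration, take one block $W$ from the proof of Lemma 5 with $d=1$, and compute $G_2$ from later reports. Then
$$\mathbb E_*[WG_2]=A^2U/(AU)=A,\qquad \mathbb E_*[(WG_2)^2]=O(1).$$
Averaging over $O(\tau^{-2})$ entities gives failure probability at most $\alpha/2$. Each entity costs $O(\ell^{-4})$ reports in expectation.

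In each procedure, stop with an arbitrary answer if the drawn schedule exceeds $2/\alpha$ times its expected size. This adds at most $\alpha/2$ to the failure probability and gives the stated deterministic budgets. ∎

## Appendix B: Lower Bounds for Adaptive Schedules

### B.1 Information in One Report

The *predictive mean* of $Y_t$ is its mean given the entity's history and its previously requested reports. It lies in $[-\ell,\ell]$ by (1). Entities are independent, and the auditor's choices depend only on observed data and independent randomness. The predictive mean is therefore also the mean given the whole transcript.

Two signs with means $m,m'\in[-\ell,\ell]$ have KL divergence at most $(m-m')^2/(1-m'^2)\le2(m-m')^2$. Suppose that two populations have the same law of $H$ and that their predictive means always differ by at most $\eta$. By the chain rule, transcripts with budget $B$ have divergence at most $2B\eta^2$. By Pinsker's inequality, distinguishing the populations with both errors at most $\alpha$ requires
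$$B\ge(1-2\alpha)^2\eta^{-2}.\tag{3}$$

### B.2 The Filter

Fix a history and a type, and put $w=A^2\lambda$. Let $m_t$ be the predictive mean when the type is also given. Write $y_t$ for the report at time $t$, with $y_t=0$ if none was requested.

If a report is observed, Bayes' rule gives the posterior state mean $(m_t/A+Ay_t)/(1+m_ty_t)$. Multiplying by $A\lambda$ yields
$$m_{t+1}=\begin{cases}wy_t+\dfrac{(\lambda-w)m_t}{1+m_ty_t},&y_t=\pm1,\\[2mm] \lambda m_t,&y_t=0.\end{cases}\tag{4}$$
We have $|m_t|\le\ell\le1/8$ and $0\le\lambda-w\le\ell$. The right side of (4) is thus $2\ell$-Lipschitz in $m_t$, and $2\ell$-Lipschitz in $\lambda$ at fixed $w$. Also
$$|m_t-wy_{t-1}|\le2\ell^2\qquad(t\ge2).\tag{5}$$

**Lemma 6.** *Consider two populations on the same finite set of types, and fix a history. Suppose that the two conditional laws of $(A,U,Z_1)$ have likelihood ratio in $[e^{-\sigma},e^\sigma]$, where $\sigma\le1$. Then the predictive means of $Y_t$ differ by $O(\sigma)$ for $t=1$ and by $O(\sigma\ell)$ for $t\ge2$. If all types have the same $w$, they differ by $O(\sigma\ell^2)$ for $t\ge3$. The constants are absolute.*

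*Proof.* Given the type and $Z_1$, the reports have the same law in both populations. Conditioning on reports, or on the type, therefore leaves the likelihood ratio in $[e^{-2\sigma},e^{2\sigma}]$.

Index the types by $i$, and let $\pi_i,\pi_i'$ be their posterior probabilities just before time $t$. Since $e^{2\sigma}-1\le7\sigma$,
$$\sum_i|\pi_i-\pi_i'|\le7\sigma,\qquad |m_{1,i}-m'_{1,i}|\le7\sigma.$$
The Lipschitz bound gives $|m_{t,i}-m'_{t,i}|\le7\sigma(2\ell)^{t-1}$. Because $\sum_i(\pi_i-\pi_i')=0$, every number $\bar m$ satisfies
$$\Big|\sum_i\pi_im_{t,i}-\sum_i\pi_i'm'_{t,i}\Big|\le7\sigma\max_i|m_{t,i}-\bar m|+7\sigma(2\ell)^{t-1}.$$
Take $\bar m=0$ for the first two claims. For the last, take $\bar m=wy_{t-1}$ and use (5). ∎

All types on the curve
$$(A,U)=(ca_-,c^{-2}),\qquad 1\le c\le c_*:=\min(\sqrt\kappa,\,a_+/a_-),\tag{6}$$
have $w=a_-^2\ell$.

### B.3 Learning and Certification

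Let $H$ be constant at a history where $g\ne b$. By symmetry, assume that $D=1$ there. Let $\mu$ be a finitely supported signed measure on types such that $|\mu|$ is a probability measure. Suppose that $\mu$ has total mass $\beta>0$, and fix $\theta\in(0,1]$.

In the *learning pair*, draw the type from $|\mu|$. Give $Z$ conditional mean $\pm\theta$ times the sign of $\mu$ at that type. The two populations have $\mathbb EZ=\pm\theta\beta$. A learner with $\epsilon<\theta\beta$ must distinguish them.

In the *certification pair*, use the learning pair with probability $1/(1+\beta)$. Otherwise use a fixed type in the support of $\mu$, and give $Z$ mean $\theta$. The two gains are $2\theta\beta/(1+\beta)$ and $0$.

Within either pair, the type has the same law. For any function $f$ of the type, the two values of $\mathbb E[Zf]$ agree whenever $\int f\,d\mu=0$. Given the type, $Z_1$ has mean at most $\theta\ell$ in absolute value. Lemma 6 therefore applies with $\sigma=3\theta\ell$. We now choose $\mu$.

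*Class $\mathcal P_1$.* Take a point mass, so $\beta=1$. The predictive means differ by $O(\theta\ell)$.

*Class $\mathcal P_2$.* Take $A=a_-$, with masses $\kappa/(\kappa+1)$ at $U=1/\kappa$ and $-1/(\kappa+1)$ at $U=1$. Then $\beta=(\kappa-1)/(\kappa+1)$ and $\int A\lambda\,d\mu=0$. Thus $Y_1$ has the same law in both populations. Later predictive means differ by $O(\theta\ell^2)$.

*Class $\mathcal P_3$.* Take three distinct points on (6). By Descartes' rule of signs, the functions $1,c^{-1},c^{-3}$ are linearly independent on these points. Hence we can choose $\mu$, independently of $\ell$, with $\beta>0$ and
$$\int c^{-1}d\mu=\int c^{-3}d\mu=0.$$
The law of $(Y_1,Y_2)$ is determined by
$$\mathbb EY_1=a_-\ell\,\mathbb E[Zc^{-1}],\qquad \mathbb EY_2=a_-\ell^2\,\mathbb E[Zc^{-3}],\qquad \mathbb E[Y_1Y_2]=w.$$
It is the same in both populations, so the predictive means agree for $t\le2$. By Lemma 6, they differ by $O(\theta\ell^3)$ for $t\ge3$. With the reference constants, take $c=(3/2,6/5,1)$ and $\mu=(11,-16,6)/33$, which gives $\beta=1/33$.

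In class $\mathcal P_k$, inequality (3) now gives $B=\Omega(\theta^{-2}\ell^{-2k})$. For learning with $\epsilon<\beta$, choose $\theta=\min(1,2\epsilon/\beta)$. For certification with $\delta\le2\beta/(1+\beta)$, choose $\theta=\delta(1+\beta)/(2\beta)$. These choices give the claimed bounds.

### B.4 Calibration

Let $\tau<a_-(c_*-1)/2$, which equals $1/16$ for the reference constants. Take a constant history and a uniform state. Compare the two homogeneous populations on (6) with $c=1$ and $c'=1+\min(3\tau/a_-,c_*-1)$. Their values of $A$ differ by more than $2\tau$, and $|\lambda-\lambda'|\le6\ell\tau/a_-$.

Both filters start from $m_1=0$ and share $w$. By (4),
$$|m_{t+1}-m'_{t+1}|\le2\ell|m_t-m'_t|+2\ell|\lambda-\lambda'|.$$
Induction gives $|m_t-m'_t|\le3\ell|\lambda-\lambda'|=O(\tau\ell^2)$. Inequality (3) yields $B=\Omega(\ell^{-4}\tau^{-2})$ on $\mathcal P_1$, and hence on the larger classes. This completes the proof of Theorem 1. ∎

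### B.5 Proof of Proposition 2

These populations lie in $\mathcal P_3$ with the reference constants, so Appendix A gives the upper bounds.

For the lower bound, let $c$ be uniform on $(c_1,c_2,c_3)=(3/2,6/5,1)$, and put $\omega=(11,-20,9)$. Then
$$\sum_i\omega_i=\sum_i\omega_ic_i^{-2}=0,\qquad \sum_i\omega_ic_i=3/2.$$
Set $\mathbb E[s\mid c_i]=2/3$ in one population and $2/3+\omega_i/33$ in the other. The gain given $(s,c)$ is $c(3s-2)/16$. The population gains are therefore $0$ and $1/352$.

Write $e_t=\eta_s(x_t)$ for $t=-1,0$, and $e_t=y_t/4$ for $t=1,2$. Summing over the hidden states, the density of $(H,Y_1,Y_2)$ given $(s,c)$, relative to the uniform law, is
$$1+\sum_{-1\le t<t'\le2}\ell^{t'-t}c^{-2(t'-t-1)}e_te_{t'}+\ell^2e_{-1}e_0e_1e_2.$$
Every term except $(t,t')=(-1,2)$ is a linear combination of $1,s,c^{-2},sc^{-2}$. These four functions have the same means in both populations. The remaining term is $O(\ell^3)$ and is odd in $y_2$.

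Thus $(H,Y_1)$ has the same law in both populations, with density at least $1/2$. The predictive means agree at time 1 and differ by $O(\ell^3)$ at time 2.

In each population, the density of $(H,c,Z_1)$ relative to the uniform law is
$$\big(1+\ell\,\mathbb E[e_{-1}e_0\mid c]\big)\big(1+z_1\lambda\,\mathbb E[Z_0\mid H,c]\big)\in[(1-\ell)^2,(1+\ell)^2],$$
where the first expectation is over $s$. Lemma 6 applies at every history with $\sigma=6\ell$. The types lie on (6), so the predictive means differ by $O(\ell^3)$ for $t\ge3$. Inequality (3) gives $B=\Omega(\ell^{-6})$. ∎

## Appendix C: Proof of Theorem 3

Constants in this appendix may also depend on $k$ and the tolerances.

### C.1 The Extremal Polynomial

**Lemma 7.** *For $k\ge1$ there is a polynomial $P_k$ of degree $k$ with $P_k(0)=0$ and $|P_k-1|\le\epsilon_k$ on $[1/\kappa,1]$. For $k\ge0$ there is a finitely supported signed measure $\mu_k$ on that interval such that $|\mu_k|$ is a probability measure, $\int d\mu_k=\epsilon_k$, and $\int u^jd\mu_k=0$ for $1\le j\le k$.*

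*Proof.* For $k=0$, take a point mass. Otherwise let $\phi(u)=(\kappa+1-2\kappa u)/(\kappa-1)$, which maps the interval onto $[-1,1]$. Set $P_k=1-(T_k\circ\phi)/t_k$.

Define $u_0<\cdots<u_k$ by $\phi(u_i)=\cos(i\pi/k)$. For every polynomial $p$ of degree at most $k$, Lagrange interpolation gives
$$p(0)=\sum_iq_i\,p(u_i),\qquad q_i=\prod_{j\ne i}\frac{u_j}{u_j-u_i}.$$
The sign of $q_i$ is $(-1)^i=T_k(\phi(u_i))$. Taking $p=T_k\circ\phi$ gives $\sum_i|q_i|=t_k$. Let $\mu_k$ put mass $q_i/t_k$ at $u_i$. ∎

### C.2 Moment Estimates and Calibration

Consider the $M=\lfloor(L-1)/2\rfloor$ products $Y_{2i}Y_{2i+1}$, where $M\ge\max(k+1,L/4)$. They are conditionally independent signs with mean $w=A^2\lambda$. For $0\le j\le k+1$, let $V_j$ be the average, over all $j$-element subsets of these signs, of the product over the subset. Then $\mathbb E_*V_j=w^j$.

Two independent uniform $j$-subsets share exactly $i$ elements with probability at most $\binom ji(j/M)^i$. In that case their two products multiply to a sign with conditional mean $w^{2(j-i)}$. Since $w^2\le\ell^2\le1/L$,
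$$\mathbb E_*V_j^2\le(w^2+j/M)^j=O(L^{-j}).$$
For $j\ge1$, put $R_j=\ell^{-j}V_j$ and $S_j=\ell^{-j}Y_1V_{j-1}$. Then
$$\mathbb E_*R_j=A^{2j}U^j,\qquad \mathbb E_*S_j=A^{2j-1}ZU^j,\qquad \mathbb E_*[R_j^2+S_j^2]=O(N_j).\tag{7}$$

Let $R'$ be $\ell^{-2}$ times an average of $\lfloor L/3\rfloor$ lag-two products with disjoint windows. We have $\mathbb ER'=A^2\mathbb EU^2\ge\gamma$ and $\mathbb ER'^2=O(N_2)$. Since $A^2=\mathbb ER_2/\mathbb ER'$, Chebyshev's inequality shows that $O(N_2)$ records estimate $A$ to any fixed accuracy and confidence. Conversely, $n$ records contain $nL$ reports, so Theorem 1 gives $n=\Omega(N_2)$. This proves part 3.

The sequence $N_j$ is nondecreasing because $L\ell^2\le1$. By (7), $O(N_k)$ records therefore estimate all the moments
$$\mathbb EU^j,\qquad \mathbb E[DZU^j],\qquad \mathbb E[ZU^j\mathbf 1\{H=h\}]\qquad(1\le j\le k)\tag{8}$$
to any fixed accuracy and confidence. Here $A$ is estimated if $k\ge2$, and is taken as given if $k=1$.

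### C.3 Decision Upper Bounds

For learning, put $\tilde z(h)=\mathbb E[ZP_k(U)\mathbf 1\{H=h\}]$. Since $P_k(0)=0$, this is a linear combination of the moments (8). Lemma 7 gives $\sum_h|\tilde z(h)-z(h)|\le\epsilon_k$. Estimate $\tilde z$ with total absolute error at most $\epsilon-\epsilon_k$ and apply (2). If $k=1$, the value of $A$ only rescales this estimate by a positive factor, so the learner does not need it.

For certification, put
$$\Gamma=1-\frac{\mathbb E[(1-DZ)P_k(U)]}{1-\epsilon_k}.$$
This is an affine function of the moments (8). We have $1-DZ\ge0$ and $(1-\epsilon_k)/(1+\epsilon_k)=1-\delta_k$. Lemma 7 then gives
$$\frac{\Delta-\delta_k}{1-\delta_k}\le\Gamma\le\Delta.$$
Estimate $\Gamma$ within $(\delta-\delta_k)/3$, and accept if the estimate exceeds $(\delta-\delta_k)/2$. Both procedures use $O(N_k)$ records.

### C.4 Decision Lower Bounds

**Lemma 8.** *Suppose that two members of $\mathcal P_2$ have the same constant history, the same $A$ and the same law of $U$. Suppose also that their values of $\mathbb E[ZU^j]$ agree for $1\le j<k$. If $L\ell^2\le1$, the KL divergence between their record laws is at most*
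$$12e^5\,\ell^2\,\frac{(3L\ell^2)^{k-1}}{(k-1)!}.$$

*Proof.* Let $p,p'$ be the two densities relative to the uniform law on $\{-1,1\}^L$. All norms refer to that law. Use the coordinates $\tilde y_1=y_1$ and $\tilde y_t=y_{t-1}y_t$, which preserve it. By (1), for every $I\subseteq\{1,\ldots,L\}$,
$$\mathbb E_*\prod_{t\in I}\tilde Y_t=Z^{\mathbf 1\{1\in I\}}(\ell U)^{|I|}A^{d(I)},$$
where the integer $d(I)\ge0$ depends only on $I$.

The Walsh coefficient $\hat f(I)$ of $f=p-p'$ thus vanishes unless $1\in I$ and $|I|\ge k$. It always satisfies $|\hat f(I)|\le2\ell^{|I|}$. Bonami's inequality states that $\|f\|_4^2\le\sum_I3^{|I|}\hat f(I)^2$ for every real function on the cube. Hence
$$\|f\|_4^2\le12\ell^2\sum_{j\ge k-1}\binom{L-1}{j}(3\ell^2)^j\le12e^3\ell^2\,\frac{(3L\ell^2)^{k-1}}{(k-1)!}.$$

Given $(Z,U)$, the record density is $\prod_t(1+m_ty_t)$, where $m_t$ depends on earlier reports and $|m_t|\le\ell$. Averaging $(1+m_ty_t)^{-2}$ over a uniform $y_t$ gives
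$$\frac{1+m_t^2}{(1-m_t^2)^2}\le e^{4\ell^2}.$$
Integrate from $t=L$ downwards, and then apply Jensen's inequality to the mixture over $(Z,U)$. This gives $\|1/p'\|_2\le e^{2L\ell^2}\le e^2$. Finally, by Cauchy–Schwarz,
$$\mathrm{KL}\le\chi^2=\|f^2/p'\|_1\le\|f\|_4^2\,\|1/p'\|_2.\qquad∎$$

Apply the two constructions of Appendix B.3 with $A=a_-$, $\mu=\mu_{k-1}$ and $\theta=1$. Then $\beta=\epsilon_{k-1}$ and $2\beta/(1+\beta)=\delta_{k-1}$. A learner with $\epsilon<\epsilon_{k-1}$ distinguishes the learning pair. A certificate with $\delta\le\delta_{k-1}$ distinguishes the certification pair.

Both pairs satisfy Lemma 8, so one record has divergence $O(1/N_k)$. Additivity of KL divergence and Pinsker's inequality give $n=\Omega(N_k)$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Upper Bound

Put $d=k-1$, $v=A^2U^d$ and $\rho=AU$. On $\mathcal P_2$ we have $\rho=v/A$ with $A$ constant. On $\mathcal P_3$ we have $\rho=\sqrt v$. In either case $\rho$ is a $\gamma^{-1}$-Lipschitz function of $v$, so $\operatorname{Var}\rho\le\gamma^{-2}\operatorname{Var}v$. Define
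$$\Psi=\mathbb E[\rho DZ]-\gamma^{-1}\sqrt{\operatorname{Var}v}.$$
By Cauchy–Schwarz, $\mathbb E[\rho DZ]\le\Delta\,\mathbb E\rho+\sqrt{\operatorname{Var}\rho}$. Hence $\Psi\le0$ whenever $\Delta\le0$. On $\mathcal P_1$ with $\Delta\ge\delta$, the variance vanishes and $\Psi\ge\gamma\delta$. It suffices to estimate $\Psi$ within $\gamma\delta/3$.

The first term of $\Psi$ equals $\mathbb E[DY_1]/\ell$. One report from each of $O(\ell^{-2})$ entities estimates it to any fixed accuracy. For the second term, the blocks in the proof of Lemma 5 give
$$\operatorname{Var}v=\mathbb E[W_1W_2]-(\mathbb EW_1)^2.$$
Both $W_1$ and $W_1W_2$ have bounded second moments. A bounded number of entities, with $O(\ell^{-2d})$ reports each, therefore suffices. The total budget is $O(\ell^{-2d})$.

### D.2 Lower Bound

For $k=2$, the bound follows from Theorem 1 on $\mathcal P_1$.

For $k=3$, take a constant history with $D=1$, and use the two endpoints of (6). In the homogeneous population, let $c=c_*$ and $\mathbb EZ=\delta$. In the null population, let $c=1$ and $c=c_*$ be equally likely, with conditional state means $\theta$ and $-\theta$ respectively. Choose $\theta=2\delta/(c_*-1)$, which is at most one after decreasing $c_0$ if necessary.

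The gains are $\delta$ and $0$. Both populations have $\mathbb EY_1=a_-\ell\delta/c_*$. For $t\ge2$, inequality (5) places both predictive means within $2\ell^2$ of $wy_{t-1}$. Inequality (3) with $\eta=4\ell^2$ gives $B=\Omega(\ell^{-4})$. ∎
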